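# On the Worst-Case Error of the Generalized Average Distance Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized scale adjusted average distance (gSAVG) classifier uses a dissimilarity that gives its discriminant the correct sign on average. We ask whether, for two equally likely classes, it is then at least as accurate as a coin toss. For continuous dissimilarities and compactly supported populations, the population version of the rule never loses to a coin if and only if the dissimilarity is an effective resistance. For a dissimilarity of strict negative type, its worst error over populations and cut-offs is exactly $\Lambda/(1+\Lambda)$, where $\Lambda$ is the supremum of the $\ell_1$ norms of kriging weights. On $\mathbb R^D$ with $D\ge2$, the worst-case error is $1$. On the line, with dissimilarity $|x-y|^\alpha$, $0<\alpha\le1$, and $n$ observations per class, the worst error over all pairs of distributions is $1/2+\Theta(n^{-1/2})$. Finally, without the usual weak dependence assumption, there are high-dimensional populations on which gSAVG is almost always wrong at every common sample size $n\ge2$.

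## 1 INTRODUCTION

Suppose that $X_1,\dots,X_{n_1}\sim F_1$ and $Y_1,\dots,Y_{n_2}\sim F_2$ are independent training observations, with $n_1,n_2\ge2$. A new observation $Z$ comes from $F_1$ or $F_2$ with equal probability. Given a dissimilarity $h$, put
$$\hat T_1(z)=\frac1{n_1}\sum_i h(z,X_i)-\frac1{2n_1(n_1-1)}\sum_{i\ne j}h(X_i,X_j),$$
and define $\hat T_2$ from the $Y_i$ in the same way. The scale adjusted average distance rule assigns $Z$ to $F_1$ when $\hat T(Z)=\hat T_2(Z)-\hat T_1(Z)>0$, and to $F_2$ otherwise. We write $\Delta_{n_1,n_2}$ for its misclassification probability, averaged over the training data.

Chan and Hall (2009) introduced this rule for the squared Euclidean distance. The gSAVG classifier of Roy, Sarkar and Dutta (2020) splits the $D$ coordinates into blocks of sizes $D_1,\dots,D_B$ and uses
$$h^B_\gamma(x,y)=B^{-1}\sum_{b=1}^B\gamma\big(D_b^{-1}\|x_b-y_b\|^2\big).\tag{1}$$
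Here $\gamma$ is continuous, $\gamma(0)=0$, and $\gamma'$ is non-constant and completely monotone. We call such a $\gamma$ *admissible*. Their choices are $\gamma_1(t)=1-e^{-t}$, $\gamma_2(t)=\sqrt t/2$ and $\gamma_3(t)=\log(1+t)$.

Admissibility gives $E\hat T(Z)$ the correct sign whenever some block has different laws in the two classes. Those authors prove that the error tends to zero in the high dimension, low sample size (HDLSS) regime, for bounded block sizes, under three assumptions:

- **(A1)** The summands in (1), evaluated at two independent observations, have uniformly bounded second moments.
- **(A2)** Their pairwise correlations add up to $o(B^2)$.
- **(A3)** The energy distance $\psi=2Eh^B_\gamma(X_1,Y_1)-Eh^B_\gamma(X_1,X_2)-Eh^B_\gamma(Y_1,Y_2)$ has a positive lower limit.

Roy, Sarkar, Dutta and Ghosh (2022) treat a larger family under similar assumptions. These results leave open what the choice of dissimilarity guarantees by itself.

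Consider the following problem (**Example 1**), with $D=B=2$ and an integer $k\ge2$. Let $F_1$ give mass $1/(k+2)$ to each of $(0,1),(1,2),\dots,(k-1,k)$, and mass $2/(k+2)$ to $(k,0)$. Let $F_2$ be obtained by exchanging the coordinates. The supports are disjoint, so the Bayes risk is zero. As the training samples grow,
$$\hat T(z)\to\frac{f(z_1)-f(z_2)}{2(k+2)},\qquad f(x)=\gamma(x^2)-\gamma\big((k-x)^2\big).$$
Since $f$ is strictly increasing on $[0,k]$, the limiting rule chooses $F_1$ exactly when $z_1>z_2$. Its error is $k/(k+2)$ for every admissible $\gamma$.

Related effects are known. Kowalczyk and Chapelle (2005) analyzed *anti-learning*, in which small samples from certain symmetric high-dimensional configurations lead to worse than random predictions. Loog and Duin (2012) showed that more data can make simple linear rules worse. Van Rooyen, Menon and Williamson (2015) showed that the kernel mean classifier tolerates contamination that is small relative to its margin. Closest to our question, Bleakley and Ramdas (2026) studied one observation per class. They showed that the nearest neighbor rule can lose to a coin, and constructed other rules that cannot. We are not aware of an earlier characterization of the dissimilarities for which the average distance rule never loses to a coin.

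Section 2 gives this characterization and an exact formula for the worst error over cut-offs, and then applies them to (1). Section 3 deals with finite training samples, on the line and in the HDLSS regime. Section 4 contains concluding remarks. The proofs follow the references.

## 2 WORST-CASE ERROR OF THE POPULATION RULE

Throughout, a *dissimilarity* on a separable metric space $\mathcal X$ is a continuous symmetric function $h$ that is zero on the diagonal and positive elsewhere. In this section, populations have compact support. Let $T(z)=E\hat T(z)$, which does not depend on the sample sizes. The error of the population rule with cut-off $c$ is
$$\Delta(c)=\tfrac12\{F_1(T\le c)+F_2(T>c)\}.$$
By the law of large numbers, $\Delta_{n_1,n_2}\to\Delta(0)$ whenever $T(Z)\ne0$ almost surely. Define
$$\mathcal R(h)=\sup_{F_1,F_2}\Delta(0),\qquad \mathcal R^*(h)=\sup_{F_1,F_2,c}\Delta(c).$$
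Taking $F_1=F_2$ shows that $1/2\le\mathcal R(h)\le\mathcal R^*(h)$. The second quantity also covers the average distance rule without scale adjustment, which differs only in its cut-off.

### 2.1 Dissimilarities That Never Lose to a Coin

Following Kigami (2001), $h$ is a *resistance metric* if every finite $V\subset\mathcal X$ is the vertex set of a connected electrical network whose effective resistances are $h(x,y)$. The distance $|x-y|$ on the line and path lengths in a tree are examples.

**Theorem 2.1.** *For any dissimilarity $h$, the following are equivalent.*

*(a) $\mathcal R(h)=1/2$.*

*(b) $\mathcal R^*(h)=1/2$. That is, for all populations, $T(Z)$ is stochastically at least as large under $F_1$ as under $F_2$.*

*(c) $h$ is a resistance metric.*

Under (c), $T$ is the voltage produced by injecting current according to $F_1$ and extracting it according to $F_2$, up to a factor of two. Current flows from high to low voltage, so the set $\{T>c\}$ must receive at least as much mass from $F_1$ as from $F_2$. For the converse, we show that (a) forces a maximum principle. The link between maximum principles and networks is classical (Beurling and Deny, 1958).

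### 2.2 An Exact Formula

A dissimilarity has *negative type* if $\sum_{i,j}a_ia_jh(x_i,x_j)\le0$ whenever $\sum_i a_i=0$. By Schoenberg (1938), this holds exactly when $h(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a Hilbert space, and it holds for (1). The negative type is *strict* if distinct points have affinely independent images.

In the strict case, let $S$ be finite and nonempty. Write the orthogonal projection of $\Phi(x)$ on the affine hull of $\Phi(S)$ as $\sum_{y\in S}w^S_y(x)\Phi(y)$, with coefficients adding up to one. These are the ordinary kriging weights for the variogram $h$. Put
$$\Lambda(h)=\sup_{S,\,x}\ \sum_{y\in S}|w^S_y(x)|\in[1,\infty].$$

**Theorem 2.2.** *If $h$ has strict negative type, then*
$$\mathcal R^*(h)=\frac{\Lambda(h)}{1+\Lambda(h)},$$
*where the ratio equals $1$ if $\Lambda(h)=\infty$.*

For instance, take $\gamma(t)=\sqrt t+at$, $a\ge0$, on $\mathcal X=[0,1]$. This is the variogram of a Brownian motion plus an independent linear trend whose slope has variance $a$. If $S$ has convex hull $[l,r]$ with $l<r$, kriging interpolates linearly inside $[l,r]$. Outside, it extrapolates with slope $a/\{1+a(r-l)\}$ times the increment from $l$ to $r$. Hence $\Lambda=1+2a$ and $\mathcal R^*=(1+2a)/(2+2a)$, so every value in $[1/2,1)$ occurs.

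### 2.3 Choice of $\gamma$ and of the Blocks

**Theorem 2.3.**

*(a) Let $D=1$ and $\gamma(t)=\varphi(\sqrt t)$, where $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi'$ is completely monotone and nonzero. Then $\mathcal R(h^1_\gamma)=1/2$.*

*(b) Let $D=1$, and let $\gamma$ be admissible with $\liminf_{t\downarrow0}\gamma(t)/\sqrt t=0$. Then $\mathcal R(h^1_\gamma)=1$.*

*(c) Let $D\ge2$. Then $\mathcal R(h)=1$ for every dissimilarity on $\mathbb R^D$, and in particular for (1) with any admissible $\gamma$ and any blocks.*

*In (b) and (c), for each $\varepsilon>0$ there are populations with smooth densities and disjoint compact supports such that $\Delta_{n_1,n_2}>1-\varepsilon$ for all sufficiently large $n_1,n_2$.*

On the line, therefore, $\gamma_2$ has worst-case error $1/2$, while $\gamma_1$ and $\gamma_3$ have worst-case error $1$. For $h=|x-y|^\alpha$ with $0<\alpha<2$, the value jumps from $1/2$ to $1$ as $\alpha$ passes $1$.

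Roy, Sarkar and Dutta (2020) recommend a bounded $\gamma$ as protection against outliers. In cases (b) and (c), our proof for (1) starts from two populations that are classified without error. It then contaminates an arbitrarily small fraction of each, after which every uncontaminated point is misclassified. The clean pair depends on that fraction. Thus boundedness gives no protection that is uniform over populations. On the line, $\gamma(t)=1-e^{-\sqrt t}$ is a bounded admissible choice covered by (a).

## 3 FINITE TRAINING SAMPLES

### 3.1 A Distribution-Free Bound on the Line

For a resistance metric, Theorem 2.1 applied to the empirical distributions shows that the class-balanced training error is always at most $1/2$. This alone says nothing about the test error.

For example, in the complete bipartite graph $K_{N,N}$ the resistance is $2/N$ within a side and $2/N-1/N^2$ between the sides. Let $F_1$ and $F_2$ be uniform on the two sides. Then $Z$ is misclassified whenever all the observations are distinct, which is likely for large $N$. This is the anti-learning mechanism of Kowalczyk and Chapelle (2005). The next theorem gives the exact order of the possible loss on the line.

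**Theorem 3.1.** *Let $D=1$ and $h(x,y)=|x-y|^\alpha$ with $0<\alpha\le1$. There are constants $c_\alpha,C_\alpha>0$ with the following properties.*

*(a) For all Borel probability measures $F_1,F_2$ and all $n_1,n_2\ge2$,*
$$\Delta_{n_1,n_2}\le\frac12+\frac{C_\alpha}{\sqrt{\min(n_1,n_2)}}.$$

*(b) For every sufficiently large $n$, there are populations on three points with $\Delta_{n,n}\ge1/2+c_\alpha/\sqrt n$.*

The case $\alpha=1$ is gSAVG with $\gamma_2$. Part (a) needs no moments, densities or margins. It applies to Cauchy populations, for which $T$ is undefined when $\alpha=1$.

### 3.2 Behavior in the HDLSS Regime Without (A2)

Anti-learning affects small samples, whereas the effect in Example 1 needs samples large enough to contain the rare points. In high dimensions, one pair of populations can cause failure over the whole range of sample sizes.

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$ and a sequence of partitions with $B\to\infty$. There are populations on $\{0,1\}^D$ with Bayes risk tending to zero, and a number $B_0$, such that for every admissible $\gamma$, assumptions (A1) and (A3) hold and*
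$$\Delta_{n,n}>1-\varepsilon\quad\text{for all } B\ge B_0 \text{ and all } n\ge2.$$

In the construction, the blocks are independent given a latent variable with finitely many values. So without (A2), the error can stay close to one however much balanced training data is available.

## 4 CONCLUDING REMARKS

Negative type orders the means of the discriminant in the two classes. Ordering its distributions requires a resistance metric, and so does the apparently weaker demand of never losing to a coin. For $D\ge2$, a guarantee for gSAVG must therefore rest on assumptions about the populations.

Two questions are not settled here. Theorem 2.2 maximizes over the cut-off, and we have no general formula for $\mathcal R(h)$ when it lies strictly between $1/2$ and $1$. We also do not know whether Theorem 3.1(a) extends to bounded choices such as $\gamma(t)=1-e^{-\sqrt t}$.

## References

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.

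Beurling, A. and Deny, J. (1958). Espaces de Dirichlet I. *Acta Math.* 99.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* 96.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Kigami, J. (2001). *Analysis on Fractals*. Cambridge University Press.

Kowalczyk, A. and Chapelle, O. (2005). An analysis of the anti-learning phenomenon for the class symmetric polyhedron. *Algorithmic Learning Theory*, LNCS 3734.

Loog, M. and Duin, R. P. W. (2012). The dipping phenomenon. *Structural, Syntactic, and Statistical Pattern Recognition*, LNCS 7626.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

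Roy, S., Sarkar, S. and Dutta, S. (2020). On a generalization of the average distance classifier. arXiv:2001.02430.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. *J. Mach. Learn. Res.* 23.

Schilling, R., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.

van Rooyen, B., Menon, A. K. and Williamson, R. C. (2015). Sparse robust classification via the kernel mean. arXiv:1506.01520.

## SUPPLEMENTARY MATERIAL

### A. Preliminaries

A *charge* is a finitely supported signed measure $\mu$ of total mass zero. Its masses are $\mu_x$, and its *potential* is $u_\mu(z)=-\frac12\sum_yh(z,y)\mu_y$. For finitely supported populations and $\mu=F_1-F_2$, expanding the definitions gives
$$T=2u_\mu-\int u_\mu\,d(F_1+F_2),\qquad \Delta(c)=\tfrac12-\tfrac12\,\mu(T>c).\tag{2}$$
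If $h$ has negative type, put $m(\mu)=\int\Phi\,d\mu$. Then $u_\mu=\langle m(\mu),\Phi\rangle+\text{constant}$.

To bound $\mathcal R^*(h)$ from above, it suffices to treat finite supports. Indeed, approximate $F_1,F_2$ weakly by finitely supported laws on the same compact set. The discriminants converge uniformly on that set, so the errors converge at every $c$ with $(F_1+F_2)(T=c)=0$. The other values of $c$ follow by right-continuity of $\Delta(c)$.

### B. Proof of Theorem 2.1

**(c) implies (b).** Let $V$ be the union of the finite supports. Let $L$ be the Laplacian of the network on $V$, with conductances $C_{xy}\ge0$. Since $h(x,y)=L^+_{xx}+L^+_{yy}-2L^+_{xy}$, the potential $u=u_\mu$ satisfies $Lu=\mu$. For every $c$,
$$\mu(u>c)=\sum_{u(x)>c\ge u(y)}C_{xy}\{u(x)-u(y)\}\ge0.$$
By (2), this proves (b). Clearly (b) implies (a).

**(a) implies (c).** We first prove the following principle.

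(MP) *If $\mu$ is a charge on a finite set $V$, and $u_\mu$ has a strict maximum over $V$ at $x$, then $\mu_x\ge0$.*

We may assume that $\mu\ne0$, and scale it so that $\mu^+$ and $\mu^-$ are probability measures. Take $F_1=(1-s)\delta_x+s\mu^+$ and $F_2=(1-s)\delta_x+s\mu^-$. For small $s>0$, the mean of $u_\mu$ under $(F_1+F_2)/2$ lies strictly between its two largest values on $V$. So $x$ is the only point of $V$ with $T>0$, and $\Delta(0)=(1-s\mu_x)/2$. Now (a) gives $\mu_x\ge0$.

Next, a nonzero charge $\mu$ cannot have constant potential on its support $V'$. The potential of $\delta_x-\delta_y$ separates $x$ and $y$, so a generic charge $\nu$ on $V'$ has a potential that is injective on $V'$. Let $x$ be its maximizer. If $u_\mu$ were constant on $V'$, (MP) would give $\nu_x+t\mu_x\ge0$ for all real $t$. This is impossible because $\mu_x\ne0$.

Hence, for every finite $V$, the map $\mu\mapsto u_\mu$ is a linear bijection from charges on $V$ to functions on $V$ modulo constants. Its inverse is a matrix $L$ whose kernel is the constants. This matrix is symmetric because $h$ is.

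For $x\neq y$, apply (MP) to the function $s\mathbf 1_x-\mathbf 1_y$ with $s>0$. This gives $sL_{xx}-L_{xy}\ge0$, and letting $s\downarrow0$ gives $L_{xy}\le0$. So $L$ is the Laplacian of a connected network. The unit current $\delta_x-\delta_y$ produces the voltage difference $h(x,y)$, which proves (c). ∎

### C. Proof of Theorem 2.2

The next lemma adapts the fact that weighted least squares solutions are convex combinations of interpolating solutions (Ben-Tal and Teboulle, 1990).

**Lemma C.1.** *Let $\nu$ be a finitely supported signed measure, let $S$ be finite and nonempty, and let $\lambda_x\ge0$ for $x\in S$. Among signed measures $\rho$ on $S$ such that $\nu+\rho$ has total mass zero, the minimizer of*
$$\|m(\nu+\rho)\|^2+\sum_{x\in S}\lambda_x\rho_x^2$$
*satisfies $\|\rho\|_1\le\Lambda\|\nu\|_1$.*

*Proof.* The objective is strictly convex on the feasible set, by affine independence. If $|S|=1$, the claim follows from $\Lambda\ge1$. We use induction on the number of positive $\lambda_x$. If there are none, then $\rho=-\sum_y\nu_yw^S(y)$, and the claim follows.

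Suppose that $|S|\ge2$ and $\lambda_x>0$. Delete the term $\lambda_x\rho_x^2$, and let $\rho(s)$ minimize the remaining objective subject to $\rho_x=s$. Then $\rho(s)$ is affine in $s$, and the minimum has the form $\kappa(s-s_0)^2+\text{constant}$ with $\kappa>0$.

The original minimizer is $\rho(s)$ at $s=\kappa s_0/(\kappa+\lambda_x)$. It is therefore a convex combination of $\rho(s_0)$ and $\rho(0)$. The first solves the problem with $\lambda_x=0$, and the second solves it on $S\setminus\{x\}$. The induction hypothesis applies to both. ∎

**Upper bound.** Assume $\Lambda<\infty$. Take finitely supported populations, and put $\mu=F_1-F_2$ and $f=T-c$. Let
$$S=\{x:\mu_x>0,\ f(x)\le0\}\cup\{x:\mu_x<0,\ f(x)>0\},$$
and put $b=|\mu|(S)$ and $a=|\mu|(S^c)$. By (2), $\Delta(c)=\frac12+\frac14(b-a)$. Also $a+b\le2$.

If $S$ is nonempty, use Lemma C.1 with $\nu=\mu|_{S^c}$ and $\lambda_x=-f(x)/(2\mu_x)\ge0$. At $\rho=\mu|_S$, the partial derivatives of the objective are $2\langle m(\mu),\Phi(x)\rangle-f(x)$. They do not depend on $x$, so this $\rho$ is the constrained minimizer. Thus $b\le\Lambda a$, which is also true if $S$ is empty. It follows that
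$$\Delta(c)\le\frac12+\frac14\cdot\frac{\Lambda-1}{\Lambda+1}(a+b)\le\frac{\Lambda}{1+\Lambda}.$$

**Lower bound.** Points $x\in S$ have $\|w^S(x)\|_1=1$, which corresponds to the trivial bound $1/2$. So take $x\notin S$, and put $w=w^S(x)$. The charge $\delta_x-w$ has constant potential on $S$. By affine independence, there is a charge $\nu$ on $S$ whose potential at $y\in S$ is $\operatorname{sign}(w_y)$ plus a constant.

Let $\mu=\delta_x-w+s\nu$ with $s>0$ small, and let $F_1,F_2$ be its normalized positive and negative parts. For a suitable cut-off, $T(y)-c$ has the sign of $w_y$ on $S$. If $w_y\ne0$, then $\mu_y$ has the opposite sign, so $y$ is misclassified. Letting $s\downarrow0$ gives $\mathcal R^*(h)\ge\|w\|_1/(1+\|w\|_1)$. ∎

### D. Proof of Theorem 2.3

**Part (a).** We must show that $\mu(u_\mu>c)\ge0$ for every charge $\mu$. It suffices to take $c\ne0$ different from the values of $u_\mu$ on the support. The left side is then unchanged by small perturbations of the dissimilarities.

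By the Bernstein representation, $\varphi$ is a pointwise limit of finite positive combinations of the functions $1-e^{-sr}$. After moving the support to a lattice and rescaling, we may therefore assume that it lies in $\mathbb Z$ and that
$$h(x,y)=k(0)-k(x-y),\qquad k(j)=\sum_{i=1}^Na_iq_i^{|j|},$$
with $a_i>0$ and distinct $q_i\in(0,1)$. Then $2u_\mu=k*\mu$.

We use the rational case of the duality between Stieltjes and complete Bernstein functions (Schilling et al., 2012). With $\lambda=2-2\cos\theta$, the Fourier transform of $k$ is $\hat k=\sum_ia_i'/(b_i+\lambda)$, where $a_i'>0$ and $b_i=(1-q_i)^2/q_i$. As a function of $\lambda$, it has one zero between each pair of consecutive poles, with negative derivative there. Consequently,
$$1/\hat k=\beta_0+\beta_1\lambda-\sum_{i=1}^{N-1}\frac{c_i}{d_i+\lambda},\qquad\beta_1,c_i,d_i>0.$$
The Fourier coefficients $\ell(j)$ of $1/\hat k$ are thus summable, and nonpositive for $j\ne0$. Their sum is $\kappa=1/\sum_jk(j)>0$. Writing $u=u_\mu$, we obtain
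$$\tfrac12\mu_x=\kappa u(x)+\sum_{y\ne x}|\ell(x-y)|\{u(x)-u(y)\}.$$
Note that $u$ vanishes at infinity. If $c>0$, summing over the finite set $\{u>c\}$ gives $\mu(u>c)\ge0$. If $c<0$, summing over the finite set $\{u\le c\}$ gives $\mu(u\le c)\le0$, which is equivalent. ∎

Parts (b) and (c) use the following construction.

**Lemma D.1.** *Let $h$ have negative type on a compact set $K$. Let $g=u_\nu+\text{constant}$, for a charge $\nu$ on $K$, take the values $\pm1$ at points $z_\pm\in K$. Suppose that for each $\eta>0$ there are $-\frac12\le t<t'\le\frac12$ and probability measures $P$ on $K\cap\{g=t\}$ and $Q$ on $K\cap\{g=t'\}$ with*
$$\|m(Q-P)\|^2<\eta\,(t'-t).\tag{3}$$
*Then there are finitely supported populations for which $F_1(T<0)$ and $F_2(T>0)$ are both arbitrarily close to $1$.*

*Proof.* By approximation, take $P$ and $Q$ finitely supported. Replace them by probability measures on the same two finite sets that minimize the norm of $e=m(Q-P)$. The first-order conditions make $\langle e,\Phi\rangle$ constant on the support of $P$ and constant on that of $Q$. The second constant exceeds the first by $\|e\|^2$. Since $\langle m(\nu),e\rangle=t'-t$, we have $e\ne0$, and the pair $(P,Q)$ is classified without error.

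Fix $M>0$, and let $u=g-M\langle e,\Phi\rangle$. It takes constant values $u_P$ and $u_Q$ on the two supports. If $\eta$ is small enough in terms of $M$, then (3) gives
$$\sup_K|u-g|\le\tfrac18,\qquad u_Q-u_P=t'-t-M\|e\|^2>0.$$
Put $c=(u_P+u_Q)/2$. Then $|c|\le5/8$ and $\pm\{u(z_\pm)-c\}\ge1/4$. We can therefore choose $z_*\in\{z_+,z_-\}$ and $0\le b\le2\|\nu\|_1(\sup_K|g|+1)$ so that
$$\int(u-c)\,d|\nu|+2b\{u(z_*)-c\}=0.$$
Take
$$F_1\propto MP+\nu^++b\delta_{z_*},\qquad F_2\propto MQ+\nu^-+b\delta_{z_*}.$$
By (2), $T$ is a positive multiple of $u-c$. So $T<0$ on the support of $P$ and $T>0$ on that of $Q$. These components have weight $M/(M+\|\nu\|_1/2+b)$, which tends to one as $M\to\infty$. ∎

**Part (b).** Use $K=[-1,1]$ and $g(z)=\{\gamma((1+z)^2)-\gamma((1-z)^2)\}/\gamma(4)$. Then $g(\pm1)=\pm1$, $g(0)=0$ and $g'(0)>0$. For $P=\delta_0$ and $Q=\delta_r$, the left side of (3) is $\gamma(r^2)$. This is $o(r)$ along a sequence $r\downarrow0$, so Lemma D.1 applies.

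**Part (c).** Restrict $h$ to a closed two-dimensional square $K$.

Suppose first that $h$ is not of negative type on $K$. On a suitable finite set, the minimum of $\int u_\mu\,d\mu$ over differences $\mu=F_1-F_2$ of probability measures is negative. At a minimizing pair, the first-order conditions put $F_1$ on the minimizers of $u_\mu$ and $F_2$ on its maximizers. The two extreme values differ, so (2) gives $F_1(T<0)=F_2(T>0)=1$.

Now suppose that $h$ has negative type on $K$.

*Step 1: two potentials have a joint image containing a disc.* We use Nöbeling's grid argument. The potentials $g_1,g_2,\dots$ of the charges $\delta_a-\delta_{a'}$, with $a,a'$ in a countable dense set, separate the points of $K$. Given $\delta>0$, compactness gives $N$ and $\tau>0$ such that the preimage under $(g_1,\dots,g_N)$ of any closed axis-parallel cube of side $\tau$ has diameter below $\delta$.

Assume that all the compact sets $E_{ij}=(g_i,g_j)(K)$ have empty interior. Then we can choose $s\in\mathbb R^N$ with $(s_i,s_j)\notin E_{ij}+\tau\mathbb Z^2$ for all $i<j\le N$. Each $x\in K$ has at most one index $i$ with $g_i(x)\in s_i+\tau\mathbb Z$. So the preimages of the closed cubes of the grid $s+\tau\mathbb Z^N$ cover $K$, with no point in three of them. For small $\delta$, this contradicts Lebesgue's covering theorem, which says that every sufficiently fine finite closed cover of a square has a point in three of its sets (Hurewicz and Wallman, 1941).

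After relabeling, scaling and adding constants, $(g_1,g_2)(K)$ thus contains the closed unit disc.

*Step 2: verification of (3).* We use the half-derivative smoothing of the Radon transform (see Natterer, 1986). Let $\sigma$ send each point of the disc to its lexicographically smallest preimage; this is a Borel map. Put $\Psi=\Phi\circ\sigma$ on the disc and $\Psi=0$ outside. For a unit vector $\theta$, let $I_\theta(t)=\int\Psi(t\theta+y\theta^\perp)\,dy$. Then $\hat I_\theta(r)=\hat\Psi(r\theta)$, and Plancherel's theorem gives
$$\int_{S^1}\int_{\mathbb R}|r|\,\|\hat I_\theta(r)\|^2\,dr\,d\theta=2\int_{\mathbb R^2}\|\hat\Psi\|^2<\infty.$$
Fix $\theta$ for which the inner integral is finite. By Plancherel's theorem again, that integral is a constant multiple of $\iint\|I_\theta(t)-I_\theta(t')\|^2|t-t'|^{-2}\,dt\,dt'$.

Let $g=\theta_1g_1+\theta_2g_2$, which equals $\pm1$ at $\sigma(\pm\theta)$. Let $P_t$ be the image under $\sigma$ of the uniform law on the chord $\{p:\langle p,\theta\rangle=t\}$. It is carried by $\{g=t\}$, and $m(P_t)=I_\theta(t)/(2\sqrt{1-t^2})$. The function $I_\theta$ is bounded, and $(1-t^2)^{-1/2}$ is Lipschitz on $J=[-\frac12,\frac12]$. Hence
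$$\iint_{J^2}\frac{\|m(P_t-P_{t'})\|^2}{|t-t'|^2}\,dt\,dt'<\infty.$$
Since $\iint_{J^2}|t-t'|^{-1}\,dt\,dt'=\infty$, condition (3) can be met for every $\eta$, and Lemma D.1 applies.

**Smooth populations.** In (b) and (c), replace the atoms of the two populations by smooth densities on disjoint small balls nearby. By continuity, the strict signs of $T$ persist. The law of large numbers and Fatou's lemma then give $\liminf\Delta_{n_1,n_2}\ge\frac12\{F_1(T<0)+F_2(T>0)\}$. ∎

### E. Proof of Theorem 3.1

Fix a distribution $F$ and a point $z$. Put $r(x)=h(x,z)$ and
$$k_z(x,y)=\tfrac12\{r(x)+r(y)-h(x,y)\}.$$
The triangle inequality gives $0\le k_z(x,y)\le\min\{r(x),r(y)\}$. If $x$ and $y$ lie on the same side of $z$, then also $k_z(x,y)\ge\frac12\min\{r(x),r(y)\}$. For independent $X_i\sim F$, define the nondecreasing sequence
$$W_n(z)=\sum_{i<j\le n}k_z(X_i,X_j).$$
We will show that this sequence is unlikely to cross a given level at a given step.

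For $v,p\in(0,1]$, let
$$\rho(v)=\max\{s\ge0:F(r\ge s)\ge v\},\qquad M(p)=\max_{p\le v\le1}v\rho(v).$$
The second maximum exists because $\rho$ is nonincreasing and left-continuous. Let $\pi(z)$ be the largest $p\in\{\frac12,\frac14,\dots\}$ with $F(r\le M(p)/32)\ge p$, or zero if there is none.

**Lemma E.1.** *The integral $\int\pi(z)^{-1/2}\,dF(z)$ is bounded by a constant depending only on $\alpha$.*

*Proof.* Fix a dyadic $p\le1/2$. Let $o$ be a median of $F$, let $a$ be its smallest $p$-quantile, and let $b$ be its largest $(1-p)$-quantile. For $z\in[a,b]$, we have $\rho(1/2)\ge|z-o|^\alpha$ and $\rho(p)\ge(b-a)^\alpha/2$. So the set $\{r\le M(p)/32\}$ contains all points within Euclidean distance
$$64^{-1/\alpha}\max\{|z-o|,\ p^{1/\alpha}(b-a)\}$$
of $z$.

Partition $[a,b]$ into $O_\alpha(\log(1/p))$ intervals whose lengths grow geometrically away from $o$, so that each interval lies within this distance of each of its points $z$. If $\pi(z)<p$, then $z$ lies outside $[a,b]$ or in an interval of mass less than $p$. Hence $F(\pi<p)=O_\alpha(p\log(1/p))$. Multiplying by $p^{-1/2}$ and summing over dyadic $p$ proves the lemma. ∎

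**Lemma E.2.** *There is an absolute constant $C$ such that, for all $z$, $q$ and $n\ge2$,*
$$P\{W_{n-1}(z)\le q\le W_n(z),\ W_{n-1}(z)<W_n(z)\}\le\frac{C}{\sqrt{n\,\pi(z)}}.$$

*Proof.* We apply the antichain argument of Erdős (1945) to the quadratic statistic $W_{n-1}$. Assume $\pi(z)>0$, and put $m=n-1$. Represent $r(X_n)$ as $\rho(U)$ with $U$ uniform on $(0,1)$, and condition on $U=u$.

Put $p=\min\{u,\pi(z)\}$ and $M=M(p)$. If $M=0$, then $r(X_n)=0$ and the event is impossible. Otherwise choose $v\ge p$ with $M=v\rho(v)$. One of the two half-lines forming $\{r\ge\rho(v)\}$ has mass at least $v/2$; call it $A$. The set $N=\{r\le M/32\}$ is disjoint from $A$ and has mass at least $\pi(z)\ge p$.

Let $F_A$ and $F_N$ be the conditional laws on these sets. Then $F\ge\frac v4F_A+\frac p8(F_A+F_N)$. We can therefore generate $X_1,\dots,X_m$ independently as follows.

- With probability $v/4$, the observation is an *anchor*, drawn from $F_A$.
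- With probability $p/4$, it is a *switch*. One candidate is drawn from $F_A$ and one from $F_N$, and a fair coin selects between them.
- Otherwise it is drawn from the normalized remainder of $F$.

By Chebyshev's inequality, the probability of having fewer than $mv/8$ anchors is at most $\min\{1,16/(mv)\}\le4/\sqrt{mp}$.

Suppose that there are at least $mv/8$ anchors, and condition on everything except the coins. Moving any switch from $N$ to $A$ increases $W_m$ by at least
$$\frac{mv}8\cdot\frac{\rho(v)}2-\frac{mM}{32}=\frac{mM}{32},$$
whatever the other coins show. So the coin outcomes that put $W_m$ in a given half-open interval of this length form an antichain. If there are $S$ switches, Sperner's theorem bounds their probability by $2^{-S}\binom S{\lfloor S/2\rfloor}\le(S+1)^{-1/2}$.

Let $X_j^*$ be the candidate in $A$ if $j$ is a switch, and let $X_j^*=X_j$ otherwise. Then
$$W_n-W_m\le J:=\sum_{j\le m}\min\{\rho(u),r(X_j^*)\},$$
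and $J$ does not depend on the coins. The event of the lemma implies $W_m\in[q-J,q]$. Its conditional probability is therefore at most
$$\Big(1+\frac{32J}{mM}\Big)(S+1)^{-1/2}.\tag{4}$$

The law of $X_j^*$ is at most $2F$. Hence each summand of $J$ has expectation at most
$$2\Big\{u\rho(u)+\int_u^1\rho(s)\,ds\Big\}\le2M\log(e/u).$$
Let $S_{-j}\le S$ count the switches other than $j$. It is independent of the $j$th summand and is binomial with parameters $m-1$ and $p/4$. Thus
$$E(S_{-j}+1)^{-1/2}\le\{E(S_{-j}+1)^{-1}\}^{1/2}\le2/\sqrt{mp}.$$

Taking expectations in (4), and adding the probability of too few anchors, bounds the probability given $U=u$ by
$$\frac{6+128\log(e/u)}{\sqrt{m\min\{u,\pi(z)\}}}.$$
Integration over $u\in(0,1)$ completes the proof. ∎

**Part (a).** The discriminant $\hat T$ differs by a constant from the population discriminant of the two empirical distributions. By Theorems 2.3(a) and 2.1, the class-balanced training error is at most $1/2$ for every sample. Taking expectations gives
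$$\tfrac12P\{\hat T(X_{n_1})\le0\}+\tfrac12P\{\hat T(Y_{n_2})>0\}\le\tfrac12.\tag{5}$$

Take $F=F_1$ and $n=n_1$. Then $\binom n2\hat T_1(z)=W_n(z)$. Let $Z\sim F_1$ be independent of the training data, and put $q=\binom n2\hat T_2(Z)$. The test error in the first class is $P\{W_n(Z)\ge q\}$. Since $k_z(z,\cdot)=0$, the first probability in (5) equals $P\{W_{n-1}(Z)\ge q\}$.

The difference is $P\{W_{n-1}(Z)<q\le W_n(Z)\}$. Conditioning on $Z$ and the $Y_i$, Lemmas E.2 and E.1 bound it by $O_\alpha(n_1^{-1/2})$. For the second class, the corresponding event has the form $W_{n-1}\le q<W_n$, and the same lemmas give $O_\alpha(n_2^{-1/2})$. Together with (5), this proves (a).

**Part (b).** Take $x_0<0$, $x_1=0$ and $x_2=1$. By the triangle inequality, $h(x_i,x_j)=\ell_i+\ell_j$ for $i\ne j$, where $\ell_i\ge0$ and $\ell_1+\ell_2=1$. Given a small $\eta>0$, choose $x_0$ so that $\ell_0=\eta^{-3/2}$. For a constant $a$, put
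$$H=\big(\eta,\tfrac34(1-\eta),\tfrac14(1-\eta)\big),\qquad\mu=(a\sqrt\eta,\ 1-a\sqrt\eta,\ -1).$$
Let $F_1=H+\mu/\sqrt{2n}$ and $F_2=H-\mu/\sqrt{2n}$, which are probability vectors for large $n$. Then
$$\sqrt{2n}\,\big(\Delta_{n,n}-\tfrac12\big)=-\sum_{i=0}^2\mu_i\,P\{\hat T(x_i)>0\}.\tag{6}$$

By the central limit theorem, $\sqrt{n/2}$ times the difference of the empirical distributions converges in law to $\zeta\sim N(\mu,\operatorname{diag}H-HH^\top)$. On these three points, the potential of a charge $\nu$ is $\ell_i\nu_i$ plus a constant. Also, $\hat T$ differs by $O(1/n)$ from the population discriminant of the empirical distributions. So (2) shows that $\sqrt{n/8}\,\hat T(x_i)$ converges in law to
$$G_i=\ell_i\zeta_i-\sum_j\ell_jH_j\zeta_j.$$

As $\eta\downarrow0$, the pair $(\eta^{-1/2}\zeta_0,-\zeta_2)$ converges in law to independent variables $\xi\sim N(a,1)$ and $\omega\sim N(1,3/16)$. Since $\zeta_1=-\zeta_0-\zeta_2$, we get $G_1\to\omega/4-\xi$ and $G_2\to-3\omega/4-\xi$ in law. Letting first $n\to\infty$ and then $\eta\downarrow0$, the right side of (6) therefore tends to
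$$P\Big\{N\Big(-a-\tfrac34,\tfrac{283}{256}\Big)>0\Big\}-P\Big\{N\Big(-a+\tfrac14,\tfrac{259}{256}\Big)>0\Big\}.$$
This is positive for large $a$, because the first variance is larger. Fixing such an $a$, and then a sufficiently small $\eta$, proves (b). ∎

### F. Proof of Theorem 3.2

**Latent variables.** Put $A=9/\varepsilon$ and $\tau=A/L$, where the integer $L\ge A$ will be chosen below. We use a variable of St. Petersburg type. Let $V=2^l$ with probability $\tau2^{-l}$ for $l=1,\dots,L$, and let $V=0$ otherwise. Put $U=1-V$.

Independently, let $\xi$ be uniform on the vectors $2\sqrt N(e_a-\mathbf 1/N)\in\mathbb R^N$, $a=1,\dots,N$. Their inner products are $4(N\mathbf 1\{a=a'\}-1)$. The latent vector is $S=(U,\xi,0)$ in the first class and $S=(-U,0,\xi)$ in the second. Its dimension is $k=2N+1$.

For the latent vectors of the training and test observations, define
$$\Theta=\langle S_Z,\bar S_X-\bar S_Y\rangle-\tfrac12(K_X-K_Y).$$
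Here $K_X$ and $K_Y$ are the average inner products over pairs of distinct indices in the two samples. We claim that $L$ and $N$ can be chosen so that, for $Z$ in the first class,
$$P(\Theta\le-1)\ge1-2\varepsilon/3\qquad\text{for all }n\ge2.\tag{7}$$
By symmetry, the same bound then holds for $P(\Theta\ge1)$ in the second class.

Let $\bar U,\bar U'$ and $s^2,s'^2$ be the means and unbiased variances of $U$ in the two samples. The first coordinate contributes
$$\Theta_U=U_Z(\bar U+\bar U')-\tfrac12(\bar U^2-\bar U'^2)+\frac{s^2-s'^2}{2n}.$$
We have
$$P(V\ne0)\le\tau,\qquad P(V>n)\le2\tau/n,\qquad E[V^2;V\le n]\le2\tau n.$$
So, with probability at least $1-5\tau$, we have $U_Z=1$ and no training value of $V$ exceeds $n$.

Replace each training value $V$ by $V\mathbf 1\{V\le n\}$. Then $\bar U$ and $\bar U'$ have variance at most $2\tau$ and mean
$$b_n=1-\tau\min\{L,\lfloor\log_2n\rfloor\}\in[1-A,1].$$
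Also, $s^2/n$ and $s'^2/n$ have mean at most $2\tau$. It follows that $\Theta_U-2b_n\to0$ in probability as $L\to\infty$, uniformly in $n$. Fix $L$ so that $P(\Theta_U>2b_n+1)\le\varepsilon/3$ for all $n$.

Let $f_Z$ be the fraction of the first sample that shares its value of $\xi$ with $Z$. Let $f_Y$ be the fraction of pairs in the second sample with equal values of $\xi$. The remaining coordinates contribute at most $-4+\Gamma$ to $\Theta$, where $\Gamma=4Nf_Z+2Nf_Y$. Moreover, $E\Gamma=6$ and $P(\Gamma\ne0)\le n^2/N$. Fix $N\ge3\cdot4^L/\varepsilon$.

- If $n<2^L$, then $b_n\le1$ and $P(\Gamma\ne0)\le\varepsilon/3$.
- If $n\ge2^L$, then $b_n=1-A$ and $P(\Gamma>2A)\le3/A=\varepsilon/3$.

In both cases, $\Theta\le2b_n-3+\Gamma\le-1$ with probability at least $1-2\varepsilon/3$. This proves (7).

**Observed variables.** Choose $\kappa>0$ so that every coordinate of $\kappa S$ lies in $[-1,1]$. Let $i(b)$ cycle through $1,\dots,k$. Given $S$, draw independent signs $\sigma_b$ with means $\kappa S_{i(b)}$, and set all coordinates of block $b$ equal to $(1+\sigma_b)/2$. For two such observations,
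$$h^B_\gamma=\frac{\gamma(1)}2\Big(1-B^{-1}\sum_b\sigma_b\sigma_b'\Big).$$

Given all the latent vectors, $2\hat T(Z)/\gamma(1)$ is an average of $B$ independent terms, each bounded by $3$ in absolute value. Its conditional mean is $\kappa^2\Theta/k+O(k/B)$, uniformly in $n$. Chebyshev's inequality and (7) now give $\Delta_{n,n}>1-\varepsilon$ for $B\ge B_0$, where $B_0$ depends on neither $n$ nor $\gamma$.

Assumption (A1) holds because the observations are bounded. Assumption (A3) holds because $\psi\to2\gamma(1)\kappa^2(A-1)^2/k>0$. Finally, the two latent distributions have disjoint finite supports, and averaging the signs within each residue class modulo $k$ estimates $\kappa S$ consistently. So the Bayes risk tends to zero. ∎
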